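# Controlled Linear Programs with Short Improvement Sequences for Both Players Are Solvable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a controlled linear program, each constraint bounds one variable from above by an affine function with nonnegative coefficients. A controller keeps one constraint for each of its variables and tries to maximize the sum of all variables. Björklund, Nilsson, Svensson, and Vorobyov gave subexponential algorithms for the case in which stable strategies are optimal. A recent search method of OpenAI gives polynomial time for discounted constraints and for difference constraints.

We treat arbitrary nonnegative rational coefficients. Given a feasible point, an upper bound, and a number $K$, our deterministic algorithm runs in time polynomial in the input size and $K$. It finds the optimum whenever some $K$ improvement steps of the controller reach it from below and some $K$ steps of the opponent reach it from above. The steps need not be known. In particular, the time is polynomial if stable strategies are optimal in all subproblems and one opponent strategy certifies the optimum. If all nonzero coefficients are at least 1, as in the integer case, only the condition on the opponent is needed.

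## Contents

1. Introduction
2. Improvement Steps
3. Polynomial Cases
4. From Steps to Polygonal Paths
5. Following Unknown Paths
6. Searching for a Ray
7. Balanced Points
8. Coefficients of Size at Least One
9. Conclusions

## 1 Introduction

Suppose a local search can reach the optimum in a few steps, provided it takes the right ones. Can the optimum be computed quickly without knowing which steps they are? We study this question for one problem.

**Controlled Linear Programs.** We are given constraints $x_i\le a^Tx+w$ with $a\ge0$. A controller keeps one constraint for each controlled variable, so as to maximize the optimum of $\sum x_i$. Björklund, Nilsson, Svensson, and Vorobyov [5] introduced this problem as a common generalization of mean payoff, discounted, and simple stochastic games. They studied its duality in [6].

When stable strategies are optimal, [5] places the problem in NP∩coNP and solves it in expected $2^{O(\sqrt{n\log n})}$ iterations, for polynomially many constraints. That property is proved there for discounted constraints and for difference constraints without zero cycles. For integer coefficients, [5] proposes a certificate of optimality consisting of one strategy of an opponent.

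What is known today? OpenAI [13] showed how to approximate the fixed point of a contraction in the maximum norm in polynomial time; see the accounts in [3, 8, 11]. This puts all three games in P. The method needs to know the norm. For general monotone maps, fixed points can be found in quasipolynomial time [15], and polynomially many oracle queries do not suffice [7].

Controlled programs need not be nonexpansive in any such norm. Let the controller choose between $x\le0$ and $x\le y$, subject to
$$y\le 2x-1,\qquad y\le t,\qquad t\le x/2-1 .$$
With $t$ frozen at 2, the right-hand sides act near $(1,1)$ as $(x,y)\mapsto(y,2x-1)$. This map has a repelling fixed point, so no increasing change of the individual coordinates makes the system nonexpansive. Yet the choice $x\le0$ removes the expansion, and so does deleting $y\le2x-1$. Neither change affects the optimum $(0,-1,-1)$.

In general, each player may have an optimal strategy that makes the system contract in some weighted norm. The two norms may differ, and they depend on the strategies we are looking for. Can we do without knowing them?

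We show that we can. More generally, we match the best improvement sequences of the two players up to a polynomial (Theorem 3.1). For coefficients that are zero or at least 1, the opponent's sequence alone matters (Theorem 3.2). Section 8 also shows that the certificate proposed in [5] for integer coefficients need not exist, and it solves the problem in polynomial time whenever it does.

The proof turns improvement sequences into polygonal paths (Section 4) and reduces paths to single rays (Section 5). Measuring an instance by the number of links of a path is an idea from the analysis of interior point methods in [2]. To find a ray we use OpenAI's recursion (Section 6). Its experts, thresholds, and medians, and the plan of its analysis, come from [13] as presented in [3, 8, 11].

In that work the direction of the ray is known, and trial points minimize a convex function. Our experts must also guess the direction. Trial points then become equilibria of a market whose traders value money at different rates, and Section 7 computes such equilibria in polynomial time.

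**Notations, Conventions.** Inequalities, medians, maxima $\vee$, and minima $\wedge$ of vectors are coordinatewise. A scalar added to a vector is added to every coordinate. The norm is the maximum norm, logarithms are binary, and time counts bit operations. We use standard facts on linear programming, Cramer's rule, and continued fractions from [14].

## 2 Improvement Steps

**Definition 2.1 (Instance)** An instance $S$ has variables $x_1,\dots,x_n$, some of them *controlled*. Each variable $x_i$ has a nonempty finite set $E_i$ of constraints
$$x_i\le f_e(x)=a_e^Tx+w_e,\qquad a_e\in\mathbb Q^n_{\ge0},\quad w_e\in\mathbb Q .$$
Put $F_i=\max_{e\in E_i}f_e$ if $x_i$ is controlled, and $F_i=\min_{e\in E_i}f_e$ otherwise. A point $x\in\mathbb R^n$ is *feasible* if $x\le F(x)$. □

The map $F$ is monotone, so the feasible set is closed under $\vee$.

**Proviso.** The input includes a feasible rational point $\ell$ and a rational bound $u\ge\ell$, and $|S|$ is its total length. The *optimum* $x^*$ is the greatest feasible point below $u$. It is the unique maximizer of $\sum x_i$ among such points. □

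The retreats of [5, Section 3.2] serve the same purpose. If the instance has a finite optimum without $u$, Cramer's rule supplies a bound $u$ of polynomial length that has no effect.

A *strategy* $\sigma$ of the controller keeps, for each controlled variable, one constraint or a convex combination of its constraints. This gives a linear system $S(\sigma)$, all of whose solutions are feasible. If it has a solution below $u$, then $\sigma$ is *admissible*, and $\operatorname{opt}(\sigma)$ denotes the greatest such solution. The strategy is *optimal* if $\operatorname{opt}(\sigma)=x^*$.

A switch to another constraint is *attractive* if it increases the right-hand side at $\operatorname{opt}(\sigma)$. An admissible strategy without attractive switches is *stable*. A *subproblem* arises by deleting constraints of controlled variables, leaving at least one for each.

A strategy $\tau$ of the *opponent* keeps one constraint for each uncontrolled variable. Let $E_i^\tau$ be the remaining constraints of $x_i$, and put $F_i^\tau=\max_{e\in E_i^\tau}f_e$. Thus $F\le F^\tau$.

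**Definition 2.2 (Primal step)** Let $p\le u$ be feasible. Choose $\sigma$ such that $S(\sigma)$ has a solution below $p$, and move to $p\vee\operatorname{opt}(\sigma)$. □

Every single, multiple, or interior point attractive switch of [5] is a primal step, because the old solution satisfies the new system.

**Definition 2.3 (Dual step)** Let $d\ge x^*$. Choose $\tau$ and move to $d\wedge z$, where $z$ is of one of two types.

- **(a)** $z$ is the greatest solution of $x\le F^\tau(x)$, with no upper bound imposed. This type is available only if that greatest solution exists.
- **(b)** $z$ is the greatest $x\le d$ satisfying $x_i\le F_i^\tau(x)$ for all $i\in I$, where $I=\{i:F_i^\tau(d)\le d_i\}$.

A *witness* is a strategy $\tau$ for which (a) gives $z=x^*$. □

In both cases $z\ge x^*$. Type (a) is the test proposed in [5, Section 8]. When $F^\tau(d)\le d$, type (b) is a step of the strategy iteration of Gawlitza and Seidl [12], with the order reversed.

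## 3 Polynomial Cases

We state the two main theorems here and prove them in Sections 4–8.

**Theorem 3.1** *There is a deterministic algorithm that, given $S$, an integer $K\ge1$, and $\varepsilon=2^{-b}\le1$, runs in time polynomial in $|S|$, $K$, and $b$, and returns a vector $x$ such that*
$$p-\varepsilon\le x\le d+\varepsilon$$
*for every $p$ reachable from $\ell$ by at most $K$ primal steps and every $d$ reachable from $u$ by at most $K$ dual steps.*

*If $x^*$ is reachable from both sides in at most $K$ steps, then $x^*$ and an optimal strategy can be computed exactly in time polynomial in $|S|$ and $K$.*

**Theorem 3.2** *Suppose every nonzero entry of every $a_e$ is at least 1, and $x^*$ is reachable from $u$ by $K$ dual steps. Then $x^*$ and an optimal strategy can be computed deterministically in time polynomial in $|S|$ and $K$, without knowing $K$.*

Call a strategy of either player *proper* if some vector $h>0$ satisfies $a_e^Th<h_i$ for every $i$ and every constraint $e$ of $x_i$ that remains under this strategy. In the discounted cases of [5], all strategies are proper with $h=\mathbf1$.

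**Corollary 3.3** *The optimum can be computed in deterministic polynomial time under each of the following assumptions.*

1. *A witness exists, and in every subproblem every stable pure strategy is optimal.*
2. *A witness exists, and $S(\sigma)$ has a solution below $\ell$ for some optimal $\sigma$.*
3. *There are proper strategies $\sigma,\tau$ with $\operatorname{opt}(\sigma)=x^*=F^\tau(x^*)$. Their vectors $h$ may differ and are not given.*
4. *A witness exists, and all coefficients are nonnegative integers.*

**Proof.** A witness reaches $x^*$ in one dual step.

In case 1, a first primal step leads to $\operatorname{opt}(\sigma)$ for a pure $\sigma$ satisfied by $\ell$. Fix an optimal pure $\sigma^*$, and keep only the constraints chosen by $\sigma$ or $\sigma^*$. Unless $\sigma$ is optimal, it has an attractive switch in this subproblem, necessarily toward $\sigma^*$. Repeating the argument shows that $K=n+1$ suffices.

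In case 2, $K=1$ suffices.

In case 3, let $h,h'$ belong to $\sigma,\tau$. The points $x^*-th$, $t\ge0$, solve $S(\sigma)$. If $x\le F^\tau(x)$ and $t=\max_i(x_i-x_i^*)/h_i'>0$, then $x\le F^\tau(x^*+th')<x^*+th'$, a contradiction. So $\tau$ is a witness and case 2 applies.

Case 4 follows from Theorem 3.2. □

If stable strategies of $S$ are optimal, Theorem 3.1 can be used without knowing $K$: double $K$ until the returned strategy is stable.

## 4 From Steps to Polygonal Paths

**Definition 4.1** Let $G:\mathbb R^n\to\mathbb R^n$ and $\delta\ge0$. A segment from $p$ to $p'\ge p$ is a *$\delta$-rising link* if $G_i(x)\ge x_i+\delta$ at all its points $x$, for every $i$ with $p_i<p_i'$. A segment from $d$ to $d'\le d$ is a *$\delta$-falling link* if $G_i(x)\le x_i-\delta$ at all its points, for every $i$ with $d_i>d_i'$.

A *$\delta$-ascent* is a path of $\delta$-rising links that starts at $\ell$ and stays in the box $[\ell,u]$. A *$\delta$-descent* is a path of $\delta$-falling links in this box that starts at $u$. □

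The vertices may be arbitrary real points.

### 4.1 Primal Steps

**Lemma 4.2** *If $K$ primal steps lead from $\ell$ to $p$, then $F$ has a $0$-ascent to $p$ with at most $nK$ links.*

**Proof.** Consider a step from $p'$, where $q\le p'$ solves $S(\sigma)$. The path $p'\vee((1-t)q+t\operatorname{opt}(\sigma))$, $0\le t\le1$, is nondecreasing and feasible. It bends only when a coordinate starts to move, so it has at most $n$ links. □

### 4.2 Dual Steps

Fix a dual step from $d$ to $d\wedge z$. Put $J=\{i:z_i<d_i\}$, and let $r=d-z$ on $J$ and $r=0$ elsewhere. For type (b) we have $J\subseteq I$, since a variable outside $I$ can be raised to its bound.

Maximality of $z$ gives $F_i^\tau(z)=z_i$ on $J$. Hence
$$c_e:=z_i-f_e(z)\ge0\qquad(i\in J,\ e\in E_i^\tau).$$
For type (b), the inequality $f_e(d)\le d_i$ reads
$$a_e^Tr\le r_i+c_e. \tag{1}$$

Call a nonzero $y\ge0$ supported in $J$ an *enlargement* if each $i$ in its support has some $e\in E_i^\tau$ with
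$$a_e^Ty\ge y_i+c_e ,$$
and if, for type (b), also $y\le r$. Then $z+y$ would solve the system that defines $z$. So *no enlargement exists*.

**Lemma 4.3** *There is a vector $h$, at least 1 on $J$ and zero elsewhere, such that*
$$a_e^Th\le(1+c_e/r_i)(h_i-1)\qquad(i\in J,\ e\in E_i^\tau). \tag{2}$$
*Its length is polynomial in the lengths of $S$, $d$, and $z$.*

**Proof.** Let $b_e$ be the restriction of $a_e/(1+c_e/r_i)$ to $J$. Selecting one row $b_e$ for each $i\in J$ gives a nonnegative matrix $B$. We claim that its spectral radius is less than 1.

Otherwise the Perron–Frobenius theorem gives a nonzero $y\ge0$ on $J$ with
$$a_e^Ty\ge y_i+c_ey_i/r_i$$
for the selected constraints. For type (a), scale $y$ so that $y_i\ge r_i$ on its support. This is an enlargement.

For type (b), scale $y$ so that $y\le r$, with equality on a nonempty set $A\subseteq J$ and strict inequality on $J\setminus A$. For $i\in A$, inequality (1) gives
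$$r_i+c_e\le a_e^Ty\le a_e^Tr\le r_i+c_e .$$
So $a_e$ vanishes on $J\setminus A$, and the restriction of $r$ to $A$ is an enlargement. This proves the claim.

We finish with the usual argument for transient decision processes [16]. Choose $B$ to maximize the coordinate sum of $h=(\mathrm{Id}-B)^{-1}\mathbf1\ge\mathbf1$. If $1+b_e^Th>h_i$ for some $e\in E_i^\tau$, switching to that row would increase the sum, since all these inverses are nonnegative. This gives (2). Cramer's rule bounds the length. □

Let $\Lambda\ge1$ be an integer bound on the coordinate sums of the $a_e$, so that $F$ is $\Lambda$-Lipschitz.

**Lemma 4.4** *Given $S$, $K$, and $\varepsilon$, one can compute $0<\delta\le\varepsilon/2$, of length polynomial in $|S|$, $K$, and $\log(1/\varepsilon)$, with the following property. If at most $K$ dual steps lead from $u$ to $d$, then $F$ has a $2\delta$-descent with at most $nK$ links that ends below $d+\varepsilon/2$.*

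**Proof.** For one step, let $Z(s)=d\wedge(z+sh)$. As $s$ decreases from a large value, this point leaves $d$ and follows at most $n$ links. A moving coordinate has $sh_i\le r_i$. So for $e\in E_i^\tau$, inequality (2) gives
$$f_e(Z(s))\le z_i-c_e+s(1+c_e/r_i)(h_i-1)\le z_i+sh_i-s .$$
Thus
$$F_i(Z(s))\le Z_i(s)-s. \tag{3}$$

Now consider a sequence of steps $u=d^0,d^1,\dots$. Each $z$ is a vertex of a system of constraints from $S$, together with $x\le d^{k-1}$ for type (b). By Cramer's rule, each step multiplies a common denominator by at most $2^{\operatorname{poly}(|S|)}$. All $d^k$ lie in $[\ell,u]$. Hence Lemma 4.3 gives a computable bound $\Omega=2^{\operatorname{poly}(|S|,K)}$ on the norms of all the vectors $h$.

Put $s_k=\varepsilon(4\Lambda\Omega)^{k-K-1}$, and stop the path of step $k$ at parameter $s_k$. It ends between $d^k$ and $d^k+\Omega s_k$. Translate each path to start where its predecessor ends. The translation of path $k$ is nonnegative and has norm at most
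$$\Omega\sum_{j<k}s_j\le s_k/(2\Lambda).$$
By (3), the translated links are $s_k/2$-falling. The final error is at most $s_{K+1}/2=\varepsilon/2$. The whole path decreases and stays above $x^*$, so it lies in the box. Take $\delta=s_1/4$. □

## 5 Following Unknown Paths

The next theorem does not use linearity.

**Theorem 5.1** *Let $G:\mathbb R^n\to\mathbb R^n$ be monotone and $\Lambda$-Lipschitz, $\Lambda\ge1$. Suppose we can compare $G_i(x)$ with $x_i$ at rational points. Given $K\ge1$ and rational $\ell\le u$, $\Lambda$, and $0<\delta\le1$, we can compute $x$ such that*
$$p-\delta\le x\le d+\delta$$
*for the end $p$ of every $\delta$-ascent and the end $d$ of every $\delta$-descent with at most $K$ links. The algorithm is deterministic and polynomial in $K$ and the length of these data.*

**Proof of Theorem 3.1.** Take $\delta$ from Lemma 4.4 and put $G=F+\delta$. The paths of Lemmas 4.2 and 4.4 are $\delta$-ascents and $\delta$-descents of $G$. Apply Theorem 5.1 with $nK$ links.

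The point $x^*$ is a vertex of $S(\sigma)$ with $x\le u$, for a pure $\sigma$. Its denominators are therefore at most $Q=2^{\operatorname{poly}(|S|)}$. If it is reached from both sides, take $\varepsilon<1/(2Q^2)$ and recover it by continued fractions. Keeping the largest right-hand sides at $x^*$ gives an optimal strategy. □

### 5.1 Rays

Fix a power of two $M\ge2$. A *ray* is a triple
$$(\chi,\alpha,\beta)\in\{-1,1\}\times[-M,M]^n\times[1/M,M]^n .$$
We give this set the uniform probability distribution. The *surplus* of a ray at $y$ in coordinate $i$ is
$$s_i(y)=\alpha_i-\chi\beta_iy_i .$$
The points at which all surpluses are equal and nonnegative form a ray in the usual sense.

A point $y$ *passes* the ray if all its surpluses are at most 0. An answer $o\in\{-1,1\}^n$ to a query $y$ *agrees* with the ray if $o_i=\chi$ whenever $s_i(y)=\max_js_j(y)\ge0$.

**Theorem 5.2** *Given $n$, $M$, $L$, and an oracle returning sign vectors, a deterministic algorithm polynomial in $n$, $\log M$, and $L$ finds a point $y$ with the following property. The rays that agree with all answers received, but are not passed by $y$, have probability at most $2^{-L}$.*

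This is proved in Sections 6 and 7.

### 5.2 One Link

Put $\eta=\delta/(8K\Lambda)$. In the following lemma, all links lie within distance 1 of $[\ell,u]$.

**Lemma 5.3** *Given a rational box $[\ell',u']\subseteq[\ell,u]$, one can find in polynomial time a point $x$ in it such that:*

1. *$x\ge p'-\eta$ for every $\delta/2$-rising link from some $p\le\ell'$ to some $p'\le u'$;*
2. *$x\le d'+\eta$ for every $\delta/2$-falling link from some $d\ge u'$ to some $d'\ge\ell'$.*

**Proof.** Write $\bar y=\ell'\vee(y\wedge u')$. In coordinate $i$, answer $+1$ if $y_i<\ell_i'$ and $-1$ if $y_i>u_i'$. Otherwise answer $+1$ exactly when $G_i(\bar y)>y_i$. Run Theorem 5.2 and return $\bar y$ for its output $y$. We prove claim 1; claim 2 is symmetric, with $\chi=-1$.

Take any $q\in p'-[\eta/2,\eta]^n$ and $h\in p'-p+[\eta/2,\eta]^n$. Consider the ray with $\chi=1$ and $s_i(y)=(q_i-y_i)/h_i$. Suppose its largest surplus at a query $y$ is $s\ge0$, attained at $i$. Then $y\ge q-sh$ and $y_i=q_i-sh_i<u_i'$. If $y_i<\ell_i'$, the answer is $+1$.

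Otherwise $p_i\le y_i<p_i'-s(p_i'-p_i)$, which forces $p_i<p_i'$ and $s<1$. The point $c=p'-s(p'-p)$ therefore lies on the link. Since $q-sh\le u'$, we have $\bar y\ge q-sh\ge c-2\eta$. Hence
$$G_i(\bar y)\ge c_i+\delta/2-2\Lambda\eta>y_i .$$
So each of these rays agrees with every answer.

Let $M$ be the least power of two above $(4/\eta)(\|\ell\|+\|u\|+2)$. Then $\alpha_i=q_i/h_i$ and $\beta_i=1/h_i$ are in range. This change of variables has Jacobian of absolute value $h_i^{-3}\ge M^{-3}$ in each coordinate. So our rays have probability at least $\frac12(2M^7)^{-n}$.

Choose $L=O(n\log M)$ with $2^{-L}$ smaller than this. The output passes one of the rays, so $y\ge q\ge p'-\eta$. The same holds for $\bar y$. □

### 5.3 Many Links

A single output need not be a lower bound or an upper bound for the next call. We therefore keep one point for each pair of positions on the two paths.

**Proof of Theorem 5.1.** Put $x^{0,j}=\ell$ and $x^{k,0}=u$ for $1\le j,k\le K$. Obtain $x^{k,j}$ from Lemma 5.3 with
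$$\ell'=x^{k-1,j}\wedge x^{k,j-1},\qquad u'=x^{k,j-1}.$$
Let $p^0,\dots,p^K$ and $d^0,\dots,d^K$ be the vertices of an ascent and a descent, padded with constant links. We claim that
$$p^k-(k+j)\eta\le x^{k,j}\le d^j+(k+j)\eta .$$
This holds on the boundary of the array. Inside it, put $t=(k+j-1)\eta\le\delta/(4\Lambda)$. Induction gives
$$p^{k-1}-t\le\ell'\le d^j+t,\qquad p^k-t\le u'\le d^{j-1}+t .$$
The link from $p^{k-1}-t$ to $p^k-t$ is $\delta/2$-rising. The link from $d^{j-1}+t$ to $d^j+t$ is $\delta/2$-falling. Lemma 5.3 applies to both and proves the claim.

Return $x^{K,K}$. Every coordinate in the array is a coordinate of $\ell$, of $u$, or of an output of Theorem 5.2, so lengths stay polynomial. □

## 6 Searching for a Ray

We prove Theorem 5.2, apart from one subroutine. The recursion is a variant of that of [13]. Since our experts differ, we give the full analysis.

### 6.1 The Algorithm

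A call at depth $j$ has a *history* of points $y^1,\dots,y^j$. An *expert* consists of a ray, a tuple of indices $(i_0,\dots,i_8)$, and a *mode* in $\{\text{asleep},0,1,\dots,j\}$. Experts that differ only in mode are *twins*.

The *threshold* $t$ of an expert is 0 in mode 0, and $s_{i_0}(y^k)$ in mode $k\ge1$. At a point $y$, every expert has an outside option of value 0. An expert that is not asleep also has eight options of values $s_{i_1}(y)-t,\dots,s_{i_8}(y)-t$.

Under feedback $v\in\{-1,1\}^n$, an option in coordinate $i$ earns $\chi v_i$, and the outside option earns 0. The expert's *gain* $g(y,v)$ is the least earning among its options of largest value.

A *wealth* is a positive function on experts. For any function $W$ on experts, let $[W]$ be its sum over tuples and modes, averaged over rays.

Let $D$ be the least positive odd integer with $(5/4)^D>n$. Let $T_0$ be the least positive odd integer with $6n^92^{-T_0/40}\le2^{-L}$, and put $T_1=2^{29}+1$. The total number of rounds below is
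$$P=T_0(1+T_1+\dots+T_1^{D-1}),$$
which is polynomial in $n$ and $L$. Call $y$ *balanced* for $W$ if $[Wg(y,v)]\le[W]/P$ for every $v$.

**Algorithm 1:** Search$(y^1,\dots,y^j;W)$

1. If $j=D$, return the median of the history and the function $R=1$.
2. Set $R=1$. Let $T=T_0$ if $j=0$, and $T=T_1$ otherwise.
3. Perform $T$ rounds of the following steps.
   - (a) Find a point $y$ balanced for $WR$.
   - (b) Let $W'=WR$ on the old modes. Give each expert of mode $j+1$ the wealth of its sleeping twin.
   - (c) Let $(x,R')$ be the result of Search$(y^1,\dots,y^j,y;W')$.
   - (d) Query $x$, obtaining $o$. Put $v_i=\operatorname{sign}(x_i-y_i)$ if $x_i\ne y_i$, and $v_i=o_i$ otherwise.
   - (e) Put $\rho=\frac{127}{128}(1+g(y,v)/2)+R'/256$. For a sleeping expert, add the value of $R'/256$ at its twin of mode $j+1$.
   - (f) Replace $R$ by $R\rho$.
4. Return the median of the $T$ points $x$, and $R$.

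We start with the empty history and $W=1$.

### 6.2 Correctness

**Lemma 6.1** *A call that performs $P'$ rounds, counting those of its descendants, returns $R$ with $[WR]\le(1+1/P)^{P'}[W]$.*

**Proof.** Let $V$ be the wealth $WR$ at the start of a round whose child performs $P''$ rounds. We have $[W']\le2[V]$. Balance and induction give
$$[V\rho]\le\tfrac{127}{128}(1+1/P)[V]+\tfrac1{256}[W'R']\le(1+1/P)^{P''+1}[V].\qquad\square$$

Fix a ray that agrees with all answers. A *target* for a call at depth $j$ consists of a mode $k\in\{0,\dots,j\}$, an index $i_0$, and a probability vector $\pi$. We require that the threshold $t$ given by $k,i_0$ is nonnegative, and that
$$\pi_i\ge\tfrac1n(5/8)^j4^{N_i},\qquad N_i=|\{l\le j:s_i(y^l)>t\}| . \tag{4}$$
The call *misses* the target if its returned point has a surplus greater than $t$.

For a positive function $R$ on the experts of our ray, define
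$$\langle R\rangle=\mathbb E\log R(i_0,I_1,\dots,I_8,k)+\mathbb E\log R(I_0,I_1,\dots,I_8,\text{asleep}),$$
where $I_0,\dots,I_8$ are independent with distribution $\pi$.

**Lemma 6.2** *A call at depth $D$ misses no target. If another call misses a target, then $\langle R\rangle\ge T/20$.*

**Proof.** A miss at depth $D$ gives $N_i>D/2$ for some $i$. Then (4) gives $\pi_i\ge(5/4)^D/n>1$, which is impossible.

We continue by induction toward the root. Consider one round, and let $m=\max_is_i(x)$. First,
$$s_i(y)\ge\max(m,0)\quad\Longrightarrow\quad v_i=\chi . \tag{5}$$
Indeed, if $s_i(y)>s_i(x)$, then $x_i-y_i$ has sign $\chi$. Otherwise $x_i=y_i$ and $s_i(x)=m\ge0$, so the oracle answers $\chi$.

*Case 1: $m\le t$.* By (5), experts with threshold $t$ have nonnegative gain. Thus $\langle\rho\rangle\ge2\log\frac{127}{128}>-\frac1{40}$.

*Case 2: $m>t$ and $\pi\{i:s_i(y)\ge m\}\ge1/6$.* With probability at least $1-(5/6)^8>3/4$, one of $I_1,\dots,I_8$ is in this set. The expert with threshold $t$ then gains 1, by (5). Hence
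$$\langle\rho\rangle\ge\tfrac34\log\tfrac32-\tfrac14-\tfrac1{40}>\tfrac16-\tfrac1{40}.$$

*Case 3: $m>t$ and $\pi\{i:s_i(y)\ge m\}<1/6$.* We find a target that the child misses.

Suppose $t'\ge t$ and $\pi\{i:s_i(y)>t'\}\le1/5$. Multiply $\pi$ by 4 on this set and normalize, obtaining $\pi'$. The normalizing constant lies in $[1,8/5]$. So $\pi'\le4\pi$, and $\pi'$ satisfies (4) for the child with threshold $t'$.

Put $X=\langle4\rho\rangle=\langle\rho\rangle+4$. The function $\log(4\rho)$ is nonnegative. It is also at least $\log R'-6$ for each value of $R'$ that enters $\rho$ in step (e). Write $\langle\cdot\rangle'$ for the functional of the child's target.

If $\pi\{i:s_i(y)>t\}\le1/5$, give the child the target $(k,i_0,\pi')$ with $t'=t$. It misses this target, and $\langle R'\rangle'-12\le4^9X$.

Otherwise let $q>t$ be the largest number with $\pi\{i:s_i(y)\ge q\}>1/5$. The set $A=\{i:q\le s_i(y)<m\}$ has mass greater than $1/30$. So some $i^*\in A$ satisfies
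$$\mathbb E\log\bigl(4\rho(i^*,I_1,\dots,I_8,\text{asleep})\bigr)\le30X .$$
Give the child the target $(j+1,i^*,\pi')$, whose threshold is $t'=s_{i^*}(y)$. This is allowed because $t'\ge q$, and it is missed because $t'<m$. Here
$$\langle R'\rangle'-12\le4^8\cdot30X+4^9X\le2^{22}X .$$

In both subcases, induction gives $X\ge(T_1/20-12)/2^{22}>5$. So $\langle\rho\rangle>1$ in Case 3.

If the returned median misses the target, more than half the rounds have $m>t$. Summing over the rounds gives $\langle R\rangle\ge T(\frac1{12}-\frac1{40})>T/20$. □

At the root, take mode 0 and uniform $\pi$. If an agreeing ray is not passed, Lemma 6.2 gives one of its experts $R\ge2^{T_0/40}$. Initially $[W]=2n^9$, so Lemma 6.1 gives $[R]\le6n^9$. Such rays therefore have probability at most $6n^92^{-T_0/40}\le2^{-L}$.

This proves Theorem 5.2 once step (a) is implemented.

## 7 Balanced Points

### 7.1 Markets with Unequal Slopes

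Consider a bipartite multigraph on *buyers* and *sellers*. Each vertex $a$ has a positive integer mass $m_a$, and each side has total mass $N$. A *flow* is a nonnegative vector $\varphi$ on the edges whose sum at each vertex equals its mass. Each edge $e$ between a buyer $b$ and a seller $s$ carries a rational inequality
$$z_s\ge c_e+\gamma_ez_b,\qquad\gamma_e>0. \tag{6}$$

We want a solution of (6) whose tight edges support a flow. This is an equilibrium in the sense of Demange and Gale [9]. Earlier algorithms follow a price path using matchings that optimize a product of slopes [1, 10]. We use the same product, but move by linear programs that force it to grow substantially.

**Lemma 7.1** *Suppose a flow exists, and the support of every flow is connected. Fix a buyer $b_0$. In time polynomial in $N$ and the input length, one can find a solution $z$ of (6) with $z_{b_0}=0$, and a flow on its tight edges.*

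**Proof.** Let $\Pi(\varphi)=\prod_e\gamma_e^{\varphi_e}$. Maximizing or minimizing $\Pi$ on a given edge set is a transportation problem. Successive shortest paths, computed with products in place of sums, solve it exactly in $N$ augmentations.

They yield an integral flow $\varphi$ and positive potentials $\mu$, with $\mu_{b_0}=1$, such that
$$\bar\gamma_e:=\gamma_e\mu_b/\mu_s$$
equals 1 on the support of $\varphi$. When minimizing, we also have $\bar\gamma_e\ge1$ on all the given edges. The support is connected, so $\mu$ has polynomial length.

Start with a flow minimizing $\Pi$ on all edges. Put $\kappa=1/(2N+2)$, and solve
$$\text{minimize}\quad\sum_s\frac{m_sz_s}{\mu_s}-\sum_b\frac{m_bz_b}{\mu_b}-\kappa z_{b_0}\quad\text{subject to (6) and }z_{b_0}\le0 . \tag{7}$$
Replace $\varphi,\mu$ by a flow maximizing $\Pi$ on the tight edges, and its potentials. Repeat until $z_{b_0}=0$.

Program (7) is feasible, since the sellers' variables can be large. Its objective equals $\sum_e\varphi_e(z_s-\gamma_ez_b)/\mu_s-\kappa z_{b_0}$, so it is bounded below. At an optimum $z'$, duality gives multipliers $\lambda\ge0$ on the tight edges and $\nu\ge0$ with
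$$\sum_{e\ni s}\lambda_e=m_s,\qquad
\sum_{e\ni b}\bar\gamma_e\lambda_e=\begin{cases}m_b,&b\ne b_0,\\ m_b+\kappa-\nu,&b=b_0.\end{cases} \tag{8}$$
Here $\nu=0$ if $z'_{b_0}<0$.

*The tight edges support a flow.* In an iteration after the first, let $z$ be the previous solution and put $\Delta_a=(z_a'-z_a)/\mu_a$. Edges used by $\varphi$ are tight at $z$, so they satisfy $\Delta_s\ge\Delta_b$. Comparing objective values gives
$$\sum_e\varphi_e(\Delta_s-\Delta_b)\le\kappa\Delta_{b_0}.$$
The support is connected and its flows are at least 1. Hence $|\Delta_a-\Delta_{b_0}|\le\kappa\Delta_{b_0}$ for every $a$. So either $\Delta=0$, and $\varphi$ is still a flow on tight edges, or $\Delta>0$. In the latter case every edge tight at $z'$ satisfies
$$\bar\gamma_e\ge\Delta_s/\Delta_b\ge1-2\kappa . \tag{9}$$

The bound $\bar\gamma_e\ge1-2\kappa$ also holds in the first iteration. Let $Y$ be a set of sellers, and $Y'$ its neighbors along tight edges. Then (8) gives $(1-2\kappa)m(Y)\le m(Y')+\kappa$. Thus $m(Y)-m(Y')<1$. The masses are integers, so Hall's condition holds and an integral flow exists.

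*The product grows.* Suppose $z'_{b_0}<0$ in an iteration after the first. Summing (8) shows that some tight edge $e^*$ has $\bar\gamma_{e^*}\ge1+\kappa/N$. Some integral flow $\varphi'$ on the tight edges uses $e^*$. To get it, take any such flow and, if necessary, send one unit around a cycle formed by $e^*$ and its connected support.

If $\Delta=0$, start this construction from $\varphi$. Then $\Pi(\varphi')/\Pi(\varphi)=\bar\gamma_{e^*}$.

If $\Delta>0$, put $\hat\gamma_e=\bar\gamma_e\Delta_b/\Delta_s$. By (9), this is at least 1 on the support of $\varphi'$. The two flows have the same vertex sums, so
$$\frac{\Pi(\varphi')}{\Pi(\varphi)}=\prod_e\hat\gamma_e^{\varphi_e'-\varphi_e}\ge\hat\gamma_{e^*}\prod_{e:\varphi_e>0}\frac{\Delta_s}{\Delta_b}\ge\bar\gamma_{e^*}.$$
For the last inequality, every factor $\Delta_s/\Delta_b$ is at least 1, and the support of $\varphi$ contains a path between the ends of $e^*$.

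Thus $\Pi$ grows by a factor of at least $1+\kappa/N$. Since $|\log\Pi|\le N\max_e|\log\gamma_e|$, there are polynomially many iterations. □

### 7.2 Replacing Experts by Finitely Many Traders

Fix a sign $\chi$, a tuple, and a mode other than asleep. The wealth of such an expert depends on at most 18 real parameters $\alpha_i,\beta_i$. Each past gain of it or its twins is determined by the signs of at most 36 affine functions of them.

So the wealth is constant on the cells of an arrangement of $O(PD)$ hyperplanes in fixed dimension. We can enumerate and triangulate the full-dimensional cells in polynomial time. Replaying the earlier rounds gives the wealth on each cell. By induction on step (e), these values lie in $[4^{-P},2^P]$ and have $O(P)$ bits.

A $k$-simplex is an affine image of $\{0\le t_1\le\dots\le t_k\le1\}$. The standard grid triangulation divides the latter into $q^k$ pieces of diameter $O(1/q)$. Any hyperplane meets pieces carrying an $O(1/q)$ fraction of its volume.

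Subdivide each of our simplices in this way. Replace each piece by one *trader*: the expert at its barycenter, with parameters rounded to multiples of $2^{-B}$, where $B\ge\log M$. The trader's weight is the piece's contribution to $[V]$, where $V=WR$ is the current wealth.

Consider any hyperplane, and the slab around it whose half-width is the largest rounding distance, $O(2^{-B})$. An expert and its trader can have different signs only if their piece meets this slab. Such a piece meets one of the two bounding hyperplanes or lies inside the slab. All sides of the parameter box have length at least 1, so the slab has probability $O(2^{-B})$. These pieces therefore carry a fraction
$$O(1/q+8^P2^{-B})$$
of the wealth of the given sign, tuple, and mode.

Take $q=O(P)$ and $B=O(P+\log M)$ large enough. Then, for every $y,v$, the experts whose gain differs from their trader's have wealth at most $[V]/(4P)$. Replacing experts by traders changes $[Vg]$ by at most $[V]/(2P)$.

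### 7.3 Clearing the Market

Traders with $\chi=1$ are buyers, and the others are sellers. Let there be $k$ traders, with weights $\omega_a$. Put $Q=k+2$ and $\Gamma=4kP$. Give trader $a$ the mass $Q\lceil\Gamma\omega_a/[V]\rceil$, plus 1 if it is a seller.

Add a seller $s_0$ whose mass exceeds that of the real buyers by 1. Add a buyer $b_0$ whose mass exceeds that of the real sellers by 1.

Absorbing thresholds into constants, a buyer's option has the form $\alpha-\beta y_i$, and a seller's option has the form $\alpha'+\beta'y_i$. For each such pair in the same coordinate, introduce an edge with the inequality
$$\frac{\alpha+z_b}{\beta}\le\frac{z_s-\alpha'}{\beta'} . \tag{10}$$
Also introduce edges $z_{s_0}\ge z_b$ for all buyers and $z_s\ge z_{b_0}$ for all real sellers.

These last edges support a flow. The support of every flow is connected. Indeed, a component avoiding $b_0$ would have buyer mass divisible by $Q$, while its seller mass is congruent to its number of sellers, which lies between 1 and $Q-1$.

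Apply Lemma 7.1. The edge $b_0s_0$ must carry flow, so $z_{s_0}=z_{b_0}=0$. Let $y_i$ be the largest left-hand side in (10) for coordinate $i$. Then all options of a buyer have value at most $-z_b$, and all options of a seller have value at most $z_s$.

An edge carrying flow identifies options that attain these bounds. If it joins two real traders, their options earn $v_i$ and $-v_i$. If it joins a real trader to $b_0$ or $s_0$, the option earns 0. Hence $\sum_am_ag_a(y,v)\le0$ for every $v$, where the sum is over real traders.

Each mass differs from $Q\Gamma\omega_a/[V]$ by at most $2Q$. Therefore
$$\sum_a\omega_ag_a(y,v)\le2k[V]/\Gamma=[V]/(2P).$$
With Section 7.2, this shows that $y$ is balanced.

It remains to bound lengths. The number of traders and the lengths of their rounded parameters are polynomially bounded, regardless of the lengths of earlier points. The history enters the market only through the constants in (10). The vector $z$ is obtained from $z_{b_0}=0$ along tight edges.

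So a common denominator of the history, and a bound on its magnitude, each grow by a factor of at most $2^{\operatorname{poly}(n,\log M,L)}$ when $y$ is appended. Histories have length at most $D$. All points, and hence all hyperplanes of Section 7.2, have polynomial length.

This completes the proofs of Theorems 5.2, 5.1, and 3.1.

## 8 Coefficients of Size at Least One

Theorem 8.1 of [5] asserts NP∩coNP-membership for nonnegative integer coefficients. Its proof relies on the existence of a witness, which can fail.

Let the controller choose between $x\le0$ and $x\le y$, subject to $y\le1$ and $y\le2x-2$. The optimum is $(0,-2)$. Keeping only $y\le1$ gives $(1,1)$, and keeping only $y\le2x-2$ gives an unbounded system. Two dual steps do reach the optimum. We therefore do not use that theorem, and our bound depends on the number of dual steps.

**Lemma 8.1** *Suppose all constraints have the form $x_i\le x_j+w$ or $x_i\le w$, and $x^*$ is the greatest feasible point even without the bound $u$. Then $x^*$ can be computed in polynomial time.*

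This also follows from the mean payoff algorithm of [13]. We derive it from Corollary 3.3(2).

**Proof.** For an optimal $\sigma$, all points $x^*-t$ with $t\ge0$ solve $S(\sigma)$. It remains to find a witness.

Call a constraint *grounded* if its right-hand side is constant or refers to a marked variable. Repeatedly mark an uncontrolled variable that has a grounded constraint tight at $x^*$, and let $\tau$ keep that constraint. Also mark a controlled variable when all its tight constraints are grounded. Any variables left unmarked could be raised together by a small amount, so all become marked.

Suppose $x\le F^\tau(x)$ and $\max_i(x_i-x_i^*)>0$. Take the earliest marked $i$ attaining the maximum. A constraint in $E_i^\tau$ satisfied by $x$ must be tight at $x^*$, and must refer to a variable that also attains the maximum. That variable was marked earlier, a contradiction. □

**Proof of Theorem 3.2.** For $x^*\le U\le u$, define
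$$f_e^U(x)=\min\bigl(\{f_e(U)\}\cup\{f_e(U)-U_j+x_j:a_{ej}>0\}\bigr).$$
Since nonzero coefficients are at least 1, we have $f_e(x)\le f_e^U(x)$ for $x\le U$. Replace each $f_e$ by $f_e^U$, and let $U'$ be the greatest solution below $U$. Then $x^*\le U'\le U$.

Lemma 8.1 computes $U'$. For this, introduce an uncontrolled variable for each $e\in E_i$, bounded by $U_i$ and by the terms of $f_e^U$. The point $\ell$ extends to a feasible point of this instance.

Start from $U=u$, and replace $U$ by $U'$ until $U$ is feasible, that is, until $U=x^*$. Each round multiplies a common denominator by at most that of the input, and all points stay in $[\ell,u]$. It suffices to show that $n$ rounds match any dual step.

Consider a step from $d\ge U$ to $d\wedge z$, with the notation of Section 4.2. Suppose $J'=\{i:U_i>z_i\}\subseteq J$ is nonempty. We show that $U_i'\le z_i$ for some $i\in J'$.

Assume otherwise. For each $i\in J'$, choose $e=e(i)\in E_i^\tau$ with $U_i'\le f_e^U(U')$. Draw an arc $i\to j$ if $j\in J'$ and $a_{ej}>0$. Every vertex has an outgoing arc, because $f_e(U)\ge U_i'>z_i\ge f_e(z)$. Let $C$ be a terminal strongly connected component.

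Let $y'=U'-z$ on $C$, and zero elsewhere. Take any $y$ supported on $C$ with $y\ge U-z$ there. On an arc $i\to j$ of $C$,
$$y_i'+c_e\le a_e^Ty-y_j+y_j' . \tag{11}$$
This follows from $U_i'\le f_e(U)-U_j+U_j'$, since $a_{ej}\ge1$ and $U\le z$ on the support of $a_e$ outside $C$.

For type (b), take $y=r$ on $C$. By (1), the numbers $\xi_i=y_i+c_e-a_e^Ty$ are nonnegative. Inequality (11) says $y_i'-y_i+\xi_i\le y_j'-y_j$. Summing around cycles gives $\xi_i=0$ throughout $C$. Thus $y$ is an enlargement.

For type (a), the chosen rows form an irreducible matrix on $C$ with row sums at least 1. If every sum is 1, each row has a single nonzero entry, equal to 1. Then (11) makes $y'$ an enlargement. Otherwise the spectral radius exceeds 1, and a large multiple of the Perron vector is an enlargement.

No enlargement exists, so $J'$ shrinks in every round. After $n$ rounds we have $U\le d\wedge z$, and after $nK$ rounds we have $U=x^*$. □

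## 9 Conclusions

We list the main limitations of these results.

1. For general coefficients, Theorem 3.1 needs short sequences on both sides. In particular, we have not proved polynomial time from stability in all subproblems alone. Can the witness be dropped from Corollary 3.3(1)?
2. Theorem 3.2 gives no polynomial bound for integer instances whose dual sequences are all long.
3. Our operation counts depend on the lengths of the coefficients, while the subexponential iteration bounds of [5] do not. Is there a strongly polynomial algorithm, even in the multivariate discounted case?
4. The degree of our polynomial is very large, and we made no attempt to reduce it.

## References

[1] A. Alkan. Existence and computation of matching equilibria. *European Journal of Political Economy*, 5, 1989.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. In *63rd IEEE FOCS*, 2022.

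[3] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

[5] H. Björklund, O. Nilsson, O. Svensson, and S. Vorobyov. The controlled linear programming problem. DIMACS Technical Report 2004-41, 2004.

[6] H. Björklund, O. Nilsson, O. Svensson, and S. Vorobyov. Controlled linear programming: duality and boundedness. DIMACS Technical Report 2004-56, 2004.

[7] X. Chen, R. Gao, Y. Li, A. Rubinstein, and M. Yannakakis. Tarski fixed points in quasi-FPT queries. arXiv:2610.07055, 2026.

[8] C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.

[9] G. Demange and D. Gale. The strategy structure of two-sided matching markets. *Econometrica*, 53, 1985.

[10] P. Dütting, M. Henzinger, and I. Weber. An expressive mechanism for auctions on the web. In *20th International World Wide Web Conference*, 2011.

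[11] J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

[12] T. M. Gawlitza and H. Seidl. Solving systems of rational equations through strategy iteration. *ACM Transactions on Programming Languages and Systems*, 33(3), 2011.

[13] OpenAI. Manuscript on strongly polynomial linear programming, 2026. Section 6 and Theorems 8 and 11, as described in [3, 8, 11].

[14] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[15] Tarski fixed points in quasipolynomial time. arXiv:2612.38252, 2026.

[16] A. F. Veinott, Jr. Discrete dynamic programming with sensitive discount optimality criteria. *Annals of Mathematical Statistics*, 40, 1969.
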